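# Lower Bounds for Tree-Based and Group-Independent Candidate Sets for Minimum Cycle Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast algorithms for the minimum cycle basis of a weighted graph with n vertices and m edges search a set of O(mn) candidate cycles. Mehlhorn and Michail asked for an asymptotically smaller set. We show how far the set can shrink if it keeps either of two properties of their construction.

The first property is that the set is computed from the graph and its shortest path trees alone. For m ≥ 2n, the optimal worst-case size is then in Ω(mn/λ²) ∩ O(mn/λ), where λ = log n / log(m/n). It is Θ(mn) whenever m ≥ n^{1+ε} for a fixed ε > 0.

The second property is that the set contains a shortest non-zero cycle for every labeling of the edges by an arbitrary group. We construct unweighted graphs with O(n) edges in which such a set has Ω(n²/log¹⁵ n) cycles, however it is computed. The same bound holds for the number of identity tests made by any error-free algorithm that finds a shortest non-zero cycle over black-box groups. It is unconditional and, for sparse graphs, tight up to a polylogarithmic factor. If an approximation factor α ≥ 1 is allowed, the optimal size of such sets in sparse weighted graphs is n^{1+Θ(1/α)}.

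Categories and Subject Descriptors: G.2.2 [Discrete Mathematics]: Graph Theory—Graph Algorithms

General Terms: Algorithms, Theory

Additional Key Words and Phrases: minimum cycle basis, isometric cycle, group-labeled graph, lower bound

## 1. INTRODUCTION

Let G = (V, E) be a connected simple graph with n vertices, m edges and positive edge weights. A *cycle* is a set of edges that meets every vertex an even number of times, and a *circuit* is a minimal non-empty cycle. The cycles form a vector space over F₂ of dimension N = m − n + 1. A *minimum cycle basis* (MCB) is a basis of this space of least total weight. Such bases are used in electrical network analysis, chemistry and scheduling; see the survey of Kavitha et al. [2009].

Horton [1987] found a set of O(mn) circuits that always contains an MCB. De Pina [1995] computed an MCB in N phases, each of which finds a shortest cycle with an odd number of edges in a given set S. Mehlhorn and Michail [2009] joined the two ideas. In each phase they label the shortest path trees according to S and scan a reduced version of Horton's set, in time O(mn). The labels lie in F₂ for undirected graphs and are residues modulo a prime for directed graphs. Restricting the search to isometric circuits later gave an O(m^ω) Monte Carlo algorithm [Amaldi et al. 2009] and an O(m²n/log n) deterministic one [Amaldi et al. 2010].

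Mehlhorn and Michail ask whether the candidate set can be made asymptotically smaller, and they single out sparse graphs as the case that matters in practice. An MCB is itself a candidate set of size N, so a lower bound has to restrict either how the set is found or why it is correct. Their set, Horton's set and the isometric circuits have two properties in common. They are determined by the graph and its shortest path trees. They are also correct for a reason that has nothing to do with F₂: if the edges are labeled by any group, they contain a shortest circuit whose label is not the identity.

**Our results.** We show that each of these properties leaves room for at most a polylogarithmic gain in sparse graphs.

Let λ = log n / log max{2, m/n}. For every m ≥ 2n, a candidate set computed from the shortest path trees has Ω(mn/λ²) cycles in the worst case. We also show that a graph with unique shortest paths has O(mn/λ) isometric circuits. Thus tree-based sets can save a logarithmic factor in sparse graphs, and only a constant factor when m ≥ n^{1+ε}.

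Our main result allows full knowledge of the weights and unlimited computation. There are unweighted graphs with O(n) edges in which every candidate set that works for all groups, finite or infinite, has Ω(n²/log¹⁵ n) circuits. Adaptivity does not help: every error-free algorithm that treats the group as a black box needs this many identity tests. Among such algorithms, the O(mn) phase of Mehlhorn and Michail and the shortest non-zero cycle algorithm of Iwata and Yamaguchi [2022] are therefore optimal for sparse graphs up to polylogarithmic factors.

The construction also has a consequence over a fixed field. Suppose that a candidate is discarded only when it is a linear combination of fewer than K other circuits of no greater weight, where 3 ≤ K ≤ n^{1/4}. Then Ω(n²/(K⁴ log⁷ n)) candidates remain in some graph with O(n) edges.

Finally, we allow each phase to return a circuit within a fixed factor α of the shortest. For sparse graphs and error-free black-box algorithms we prove lower bounds of Ω(n^{2/α}/log¹⁵ n) tests for α < 2, and Ω(n^{1+1/(8α−1)}) tests for every α ≥ 1.

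None of these results is a time lower bound for unrestricted MCB algorithms, which can use linear algebra over the base field.

Section 2 defines the models and reviews earlier work. Section 3 treats tree-based sets, Section 4 proves the main result, and Section 5 deals with approximation. Section 6 lists open problems.

## 2. PRELIMINARIES AND RELATED WORK

Logarithms are binary. The *length* of a circuit is its number of edges. For a subgraph J, we write |J| for its number of edges and ν(J) for the dimension of its cycle space. Over fields other than F₂, circuits are represented by signed incidence vectors.

Orient the edges arbitrarily. A *labeling* assigns an element of a group to each edge. The label of a walk is the product of the labels of its edges, inverted for edges traversed backwards. A closed walk is *non-zero* if its label is not 1. This does not depend on its direction or starting point. By splitting at repeated vertices, every non-zero closed walk yields a non-zero circuit of no greater weight.

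A set of circuits is *α-complete* if the following holds for every group and every labeling with a non-zero circuit: the set contains a non-zero circuit of weight at most α times the minimum. Running de Pina's phases inside an α-complete set gives an α-approximate MCB [Kavitha et al. 2004].

An *α-approximate black-box algorithm* knows G and the weights, but cannot inspect the labels. It may multiply and invert group elements at no cost, and it may *test* whether an element it has formed equals 1. It must return a non-zero circuit of weight at most α times the minimum, or report that there is none. It is *error-free* if its answer is always correct, for every group and labeling. It may be randomized. An α-complete set A gives such an algorithm with |A| tests.

### 2.1 Previous candidate sets

Let T_v be a shortest path tree rooted at v. For e ∉ T_v, let C[v, e] be the circuit in T_v + e. Horton's set H consists of the circuits C[v, e] that pass through v. The set R of Mehlhorn and Michail keeps those for which v lies in a fixed feedback vertex set Z.

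Suppose that shortest paths are unique, as can be arranged by a small perturbation. A circuit is *isometric* if it contains the shortest path between any two of its vertices. Let I be the set of these circuits. An isometric circuit has the form C[v, e] for each of its vertices v. Hence each vertex lies on at most m of them, and their total length is at most mn [Amaldi et al. 2009].

The next lemma is the standard argument of Horton [1987] and Thomassen [1990]; see also Iwata and Yamaguchi [2022].

**Lemma 2.1.** *Let C be a non-zero circuit and r a vertex at distance δ from C. For some e ∈ C, the circuit C[r, e] is non-zero and has weight at most w(C) + 2δ. The sets H, R and I are 1-complete.*

*Proof.* For e ∈ C, let P_e be the closed walk that goes from r to e in T_r, crosses e in the direction of C, and returns in T_r. Its weight is at most w(C) + 2δ. The product of the labels of these walks, in the order of C, is conjugate to the label of C. So some P_e is non-zero. Removing the part that it traverses twice leaves C[r, e].

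If C is a shortest non-zero circuit and r ∈ Z lies on C, then nothing can have been removed. Thus C[r, e] ∈ R ⊆ H.

If C is not isometric, some path between two of its vertices is shorter than both arcs of C. It splits C into two lighter closed walks, one of which is non-zero. So a shortest non-zero circuit lies in I. □

### 2.2 Previous lower bounds and techniques

Mehlhorn and Michail note that their own set can have size Ω(mn). For arbitrary tree-based sets, the triangles of a complete graph give Ω(m^{3/2}), which reaches mn only for dense graphs. Conditional time lower bounds are known for shortest cycles in sparse directed graphs [Lincoln et al. 2018]. They do not apply once the graph may be preprocessed for free. We know of no earlier superlinear lower bound on the number of tests in sparse graphs.

Section 4 is modeled on Gromov's [1993] theorem that random groups of density below 1/2 are hyperbolic. The closest work concerns random 2-complexes [Babson et al. 2011; Costa and Farber 2015] and random graphs with their triangles filled in [Babson 2012]. These papers derive a linear isoperimetric inequality from the sparsity of small subcomplexes. We need such an inequality for circuits of logarithmic length, within a polylogarithmic factor of the critical density. We obtain it directly from Hall's theorem and planar separators.

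Separator arguments were applied to isoperimetric inequalities by Papasoglu [2009]. The pictures used in Lemma 4.6 are a standard tool [Bogley and Pride 1993], as is the use of a central quotient to bound the number of relations of a group. We use the following form of the separator theorem.

**Theorem 2.2** [Lipton and Tarjan 1980]. *There is a constant c ≥ 1 such that, for every K ≥ 1, every planar graph on b vertices has a set of at most cb/√K vertices whose removal leaves components with at most K vertices each.*

## 3. CANDIDATE SETS COMPUTED FROM THE TREES

A candidate set is *tree-based* if it depends only on G and the trees T_v. It must then contain an MCB for every weight function that has these shortest path trees. We first show that a small asymptotic gain is possible. Put D = max{2, m/n}, so that λ = log n / log D.

**Theorem 3.1.** *A graph with unique shortest paths has at most 6mn/λ + n^{3/2} = O(mn/λ) isometric circuits.*

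*Proof.* Let μ(v) = 1 + deg(v)/D, and let μ(C) be the sum of μ over the vertices of C. The sum of μ over V is at most 3n, and each vertex lies on at most m isometric circuits. Hence at most 6mn/λ of them have μ(C) > λ/2.

Since x ≤ 2^x ≤ D^x for x ≥ 0, we have deg(v) ≤ D^{μ(v)}. So if μ(C) ≤ λ/2, the product of the degrees along C is at most √n. A random walk from a vertex v of C then begins by traversing C with probability at least 1/√n. For different circuits through v these events are disjoint. Thus each vertex lies on at most √n such circuits. □

For the lower bound we need many ties between circuits and no ties between shortest paths. We start from a wrapped butterfly network and break the ties between paths with additional hub vertices. A further coordinate, weighted by a square as in Behrend's [1946] construction, lets us reach every density.

Fix integers d ≥ 2, k ≥ 1 and q ≥ 0 with Q = 2q + 1 ≤ d. The graph has p = 2k + 4 *levels*, arranged in a ring. Each level has s = d^k Q vertices (x, z), where x ∈ {1, …, d}^k and z ∈ {−q, …, q}. Consecutive levels are joined by a *layer* of edges, of one of two kinds.

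- A *shift layer* has width 1. It joins (x₁…x_k, z) to (x₂…x_k y, z) in the next level, for every y, by an edge of weight 1.
- A *switch layer* has width 1/4. It joins (x, z) to (x, z′) in the next level, for every z′, by an edge of weight 1/4 + ηf(z, z′). Here f(z, z′) = (z² + z′²)/2 + 2zz′.

The order around the ring is: a switch, k shifts, a switch, k shifts, a switch, one shift. Note that

f(z₁, z₂) + f(z₂, z₃) + f(z₃, z₁) = (z₁ + z₂ + z₃)².  (1)

Each level also has a *hub*, adjacent to its s vertices. Hub edges have width 0, and the j-th hub edge of the graph has weight 2^{−j−3}. Different sets of hub edges thus have different weights, all below 1/8. We take η > 0 so small that all weights are positive and sets of edges are compared lexicographically: first by total width, then by the weight of their hub edges, and then by the sum of f.

**Lemma 3.2.** *Shortest paths in this graph are unique.*

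*Proof.* Suppose not, and take a closest pair of vertices joined by two shortest paths. The two paths are edge-disjoint. They have the same weight and hence the same set of hub edges. So neither uses a hub edge.

The hubs allow movement inside a level at width 0. The width of a shortest path is therefore that of the shorter arc of the ring between the levels of its ends. This arc is unique, because half the width of the ring is k + 7/8, which is not a multiple of 1/4. So both paths have exactly one edge in each layer of this arc, and no other edges.

The arc has at most k shifts. Every symbol appended along it is still present at its forward end, so the ends determine all x-coordinates.

The arc has at most two switches, since three switches enclose at least k + 1 shifts. With at most one switch, the ends determine all z-coordinates. With two switches and end values z₁ and z₃, the middle value z₂ must minimize f(z₁, z₂) + f(z₂, z₃). By (1), it is the unique element of {−q, …, q} closest to −z₁ − z₃. Hence the two paths coincide. □

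Call a circuit *round* if it consists of one edge from each layer and its three z-values between the switches sum to zero. Its x-coordinates correspond to an arbitrary string of 2k + 1 appended symbols. The number of round circuits is therefore

d^{2k+1}(3q² + 3q + 1) ≥ (3/4)ds².

**Lemma 3.3.** *Every tree-based candidate set for this graph contains all round circuits.*

*Proof.* Let S be one layer, and call a cycle odd if it has an odd number of edges in S. Two consecutive layers form a cut, so an odd cycle has an odd number of edges in every layer. By the lexicographic rule and (1), the lightest odd cycles are exactly the round circuits.

Let C be round, and decrease the weight of each of its edges by θ > 0. By Lemma 3.2, the shortest path trees do not change if θ is small. Now C is the only lightest odd cycle.

Suppose that an MCB for the new weights omits C. The representation of C in this basis involves an odd cycle. Exchanging that cycle for C gives a lighter basis, a contradiction. □

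**Theorem 3.4.** *Let n ≥ 96 and 2n ≤ m ≤ n(n − 1)/2, and let λ = log n / log(m/n). There is a graph with at most n vertices, at most m edges and unique shortest paths, for which every tree-based candidate set has Ω(mn/λ²) cycles.*

*Proof.* Put d = max{2, ⌊m/(24n)⌋}. Let k be the largest integer with (2k + 4)d^k ≤ n/2. Since d ≤ n/48, we have k ≥ 1. Let Q be the largest odd integer with Q ≤ d and ps = pd^k Q ≤ n/2.

If Q + 2 ≤ d, the maximality of Q gives ps > n/6. Otherwise Q ≥ d/2, and the maximality of k gives ps > 3n/16.

The graph has p(s + 1) ≤ n vertices and at most ps(d + 1) ≤ nd ≤ m edges. Also d = Ω(m/n) and p = O(log n / log d) = O(λ). Hence (3/4)ds² = Ω(mn/λ²). □

The theorem also holds for directed cycle bases. Orient all layers along the ring. A directed cycle that is not orthogonal to S has non-zero net flow through every layer, and the proof of Lemma 3.3 applies over the rationals.

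## 4. THE LOWER BOUND FOR SPARSE GRAPHS

We now let the candidate set depend on the weights in an arbitrary way. All graphs in this section have unit weights.

### 4.1 The graph

Let n be large and let K be an integer with 3 ≤ K ≤ n^{1/4}. Put

g = ⌊log(n / (240 K² log³ n))⌋,  ℓ = 2g − 1,  L = 4K log n.

Then g = Θ(log n), g ≤ log n and (K + 1)ℓ ≤ L. Fix an integer t with g ≤ t ≤ ℓ.

Call a circuit C of length t *isolated* if every connected subgraph J that properly contains C, has minimum degree at least two and has at most L edges satisfies

|J| − t > g(ν(J) − 1).  (2)

**Lemma 4.1.** *Some graph with n vertices and at most 8n edges has at least 2^t/(8t) isolated circuits.*

*Proof.* Include each edge independently with probability 2/n. The expected number of circuits of length t is at least 2^t/(4t). Condition on the presence of one such circuit C.

A subgraph J as above can be grown from C in steps. A step starts at a vertex already present and follows new edges until it reaches a vertex already present, possibly one added in the same step. If step i adds a_i edges, it adds a_i − 1 vertices. So there are j = ν(J) − 1 steps. Given a_i, there are at most L²n^{a_i−1} choices for step i, and its edges are present with probability (2/n)^{a_i}.

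If J violates (2), then a₁ + … + a_j ≤ gj. The number of such sequences of positive integers is the binomial coefficient "gj choose j", which is at most (3g)^j. Hence C fails to be isolated with probability at most

Σ_{j≥1} (3gL²2^g/n)^j ≤ Σ_{j≥1} 5^{−j} = 1/4.

The conditional expectation of the number of edges is at most 2n. So this number exceeds 8n with probability at most 1/4.

Consider the random variable that counts the isolated circuits when there are at most 8n edges, and is zero otherwise. Its expectation is at least 2^t/(8t). □

Let 𝒞 be the set of isolated circuits of this graph. Delete all edges that lie on no member of 𝒞, and connect the resulting components by bridges. This gives our graph G, with n vertices and at most 9n edges. Call a circuit of G *short* if its length is at most ℓ.

**Lemma 4.2.**

(a) *Every union J of at most K short circuits has |J| ≥ gν(J). In particular, j ≤ K linearly independent short circuits cover at least gj edges.*

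(b) *Over any field, no member of 𝒞 is a linear combination of fewer than K other circuits of length at most t.*

*Proof.* (a) Both sides are additive over components, so let J be connected. It shares an edge with some C ∈ 𝒞. If C ⊆ J, then |J| ≥ t + g(ν(J) − 1) ≥ gν(J). Otherwise ν(J ∪ C) ≥ ν(J) + 1, and (2) gives |J| ≥ |J ∪ C| − t > gν(J).

(b) Otherwise some C ∈ 𝒞 lies in a minimal dependent set of j circuits of length at most t, where 3 ≤ j ≤ K. Their union J is connected, ν(J) ≥ j − 1, and every edge of J lies on at least two of them. Therefore

|J| − t ≤ (j − 2)t/2 ≤ g(ν(J) − 1),

contrary to (2). □

Every shortest path between two vertices of a circuit C ∈ 𝒞 runs along C. Otherwise a subpath would split C into two circuits of length at most t, contrary to (b). So 𝒞 is contained in H, R and I, however ties are broken. Taking t = ℓ gives the following.

**Theorem 4.3.** *For large n and 3 ≤ K ≤ n^{1/4}, there is an unweighted graph with n vertices and O(n) edges that has Ω(n²/(K⁴ log⁷ n)) circuits with the following property. Each lies in H, R and I, and none is a linear combination, over any field, of fewer than K other circuits of no greater length.*

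Suppose that we reduce one of these sets by discarding combinations of circuits of no greater length. To reach size O(n^{2−ε}) for a fixed 0 < ε < 1, we must in the worst case use combinations with at least n^{ε/4−o(1)} terms.

### 4.2 Counting tests

Let W be the free group generated by the oriented edges. A circuit C gives a word r_C ∈ W, defined up to rotation and inversion. Each test of a black-box algorithm evaluates a word of W. For a normal subgroup M of W, let φ_M be the labeling that sends each edge to its class in W/M. A word has label 1 under φ_M exactly when it belongs to M.

A *parity map* on M is a homomorphism π: M → F₂^ρ such that π(uxu⁻¹) = π(x) for all u ∈ W and x ∈ M. The next lemma holds for any weighted graph and any t > 0.

**Lemma 4.4.** *Let M contain the words of all circuits of weight at most αt. Let π: M → F₂^ρ be a parity map such that every unit vector equals π(r_C) for a circuit C of weight at most t.*

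(a) *Every error-free α-approximate black-box algorithm makes at least ρ tests on φ_M.*

(b) *Suppose also that π(x) has at most 2|x| non-zero coordinates, where |x| is the length of the word x. Then every α-approximate black-box algorithm with error probability at most 1/3 tests words of total length at least ρ/8 in the worst case.*

*Proof.* Let χ be a non-zero linear functional on F₂^ρ, and let M_χ be the kernel of χ ∘ π. This is a normal subgroup of W.

Under φ_{M_χ}, some circuit of weight at most t is non-zero. Under φ_M, no circuit of weight at most αt is non-zero. So no answer is correct for both labelings. On the other hand, a test of x gives the same result for both unless x ∈ M and χ(π(x)) = 1.

(a) Consider a run on φ_M with fewer than ρ tests. Some non-zero χ vanishes on π(x) for every tested x ∈ M. The same run occurs on φ_{M_χ}, so the algorithm errs on one of the two labelings.

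(b) Suppose that the total length is always below ρ/8. In any run on φ_M, the vectors π(x) of the tested words x ∈ M together touch fewer than ρ/4 coordinates. Let χ be a uniformly random coordinate. With probability at least (2/3)(3/4) = 1/2, the run on φ_M is correct and the run on φ_{M_χ} with the same random bits is identical to it. So for some χ the error probability is at least 1/2. □

### 4.3 Construction of the parity map

We return to the graph of Section 4.1, with K = ⌈(4c log n)²⌉ and c as in Theorem 2.2. Let M be the normal subgroup generated by the words of all short circuits.

By Lemma 4.2(b), any K or fewer members of 𝒞 are independent over F₂. Extend 𝒞 to a maximal family ℬ of short circuits with this property. When t = ℓ, this family is much larger than the dimension of the cycle space. We will nevertheless give each of its members a coordinate of its own.

**Lemma 4.5.** *The words r_B with B ∈ ℬ generate M as a normal subgroup.*

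*Proof.* Let C ∉ ℬ be short. By maximality, there is a minimal dependent set {C, B₁, …, B_j} with all B_i ∈ ℬ and j < K. Its union J is connected, and each edge of J is covered at least twice. So |J| ≤ (j + 1)ℓ/2 < g(j + 1). By Lemma 4.2(a), ν(J) ≤ j. Hence B₁, …, B_j form a basis of the cycle space of J.

Any i ≥ 1 of the circuits B₁, …, B_j cover at least gi > iℓ/2 edges, so they cover some edge exactly once. We can therefore number them, starting from the last, so that B_i has an edge e_i that lies on none of B₁, …, B_{i−1}. Every non-empty sum of the B_i contains one of these edges. Thus J − {e₁, …, e_j} is acyclic, and by counting edges it is a spanning tree of J.

Let p_v be the word of the tree path from a fixed root to v. For an edge e = (u, v) of J, put ê = p_u e p_v⁻¹. For tree edges ê = 1. The word of any circuit of J is conjugate to the product of the elements ê^{±1} along it.

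Now work modulo the normal subgroup generated by the words of B₁, …, B_j. The circuit B_i contains e_i once and contains no e_h with h > i. By induction, ê_i = 1 for all i. Hence r_C = 1. □

**Lemma 4.6.** *Suppose that a word x equals, in W, a product of conjugates of words r_B^{±1} with B ∈ ℬ. Then at most 2|x| members of ℬ occur an odd number of times in this product.*

*Proof.* A *picture* consists of disjoint discs in the plane, each with a word written clockwise on its boundary, together with disjoint arcs outside the discs. The arcs match up all the letters, and each arc joins a letter to its inverse.

*Drawing the picture.* Let the product be u₁r₁u₁⁻¹ ⋯ u_a r_a u_a⁻¹. Write it along a horizontal line, followed by x⁻¹. This word cancels to the empty word. The cancellation matches its letters in inverse pairs by non-crossing arcs above the line.

Below the line, attach a disc along each subword r_i, and a special disc along x⁻¹. Join the letters of u_i to those of u_i⁻¹ by nested arcs that pass under the disc of r_i. Concatenate the arcs and discard closed curves. Each remaining curve consists of an odd number of arcs, so it joins inverse letters. We have obtained a picture. Call the discs other than the special one *ordinary*.

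*Removing pairs of discs.* Suppose that an arc joins ordinary discs that belong to the same circuit. A circuit uses each edge once, so the two discs are distinct and carry inverse words. Starting at the arc, they read yu and y⁻¹u⁻¹, where y is a letter.

Around a thin neighborhood of the two discs and the arc we therefore read uu⁻¹. Delete the two discs and the arc, and join the loose ends by nested arcs inside the neighborhood. After discarding closed curves we again have a picture. The parity of the number of discs of each circuit is unchanged.

Repeat this until no such arc is left, and let b be the number of remaining ordinary discs. It suffices to prove b ≤ 2|x|.

*Counting letters.* The ordinary discs and the arcs between them form a planar graph. By Theorem 2.2, we can set aside at most cb/√K ≤ b/(4g) discs so that each remaining component has at most K discs.

Consider one component. Any j distinct circuits that occur in it are independent, so they cover at least gj edges by Lemma 4.2(a). By Hall's theorem, we can assign to each of these circuits g of its own edges, with no edge assigned twice. On each disc of the component, mark the g letters whose edges are assigned to its circuit. Do this separately for every component.

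No arc has both ends marked. Its two discs would lie in the same component and would have been assigned the same edge. They would then belong to the same circuit, which we have excluded.

So at most half of all letters are marked. At least g(b − b/(4g)) letters are marked, and there are at most ℓb + |x| letters. Therefore

(2g − 1/2)b ≤ (2g − 1)b + |x|,

which is b ≤ 2|x|. □

By Lemma 4.5, every x ∈ M is a product as in Lemma 4.6. Define π(x) ∈ F₂^𝒞 by recording, for each C ∈ 𝒞, the parity of its number of occurrences.

This does not depend on the product chosen. Given two products for x, the first times the inverse of the second equals the empty word. By Lemma 4.6, every circuit occurs in it an even number of times.

It follows that π is a parity map, that π(r_C) is the unit vector of C, and that π(x) has at most 2|x| non-zero coordinates. Thus both parts of Lemma 4.4 apply, with

ρ = |𝒞| ≥ 2^t/(8t), whenever g ≤ t ≤ ℓ/α.  (3)

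Since K = Θ(log² n), we have 2^g = Θ(n/log⁷ n). Taking α = 1 and t = ℓ gives our main result.

**Theorem 4.7.** *For every large n there is an unweighted graph with n vertices and at most 9n edges for which the following hold.*

(a) *Every 1-complete set has Ω(n²/log¹⁵ n) circuits.*

(b) *Every error-free black-box algorithm for a shortest non-zero circuit makes Ω(n²/log¹⁵ n) tests on some labeling.*

(c) *Every black-box algorithm for this problem with error probability at most 1/3 tests words of total length Ω(n²/log¹⁵ n) in the worst case.*

For m = O(n), the set I has O(n²/log n) circuits by Theorem 3.1, and its total length is O(n²). So all three bounds are tight up to polylogarithmic factors. The freedom to choose the group is essential: for labels in F₂, it suffices to test the N cycles of a precomputed MCB.

## 5. APPROXIMATION

The 2-approximation algorithm of Mehlhorn and Michail scans a set of O(m√(n log n)) cycles due to Kavitha et al. [2011]. We now ask how much can be saved by allowing a factor α in each phase.

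For fixed α < 2 and large n, the choice t = ⌊ℓ/α⌋ satisfies the condition in (3). This gives the following.

**Theorem 5.1.** *Fix 1 ≤ α < 2. Theorem 4.7 holds for α-complete sets and α-approximate algorithms, with the bound Ω(n^{2/α}/log¹⁵ n).*

For α ≥ 2 the random construction gives nothing, and we use a product of graphs of high girth instead.

**Theorem 5.2.** *For every α ≥ 1 and infinitely many n, there is a weighted graph with n vertices and maximum degree three on which every error-free α-approximate black-box algorithm needs at least n^{1+1/(8α−1)}/16 tests. The same bound holds for the size of α-complete sets. Both statements remain true if only finite groups are allowed.*

*Proof.* Let γ = ⌊4α⌋ + 1 and Δ ≥ 3. Erdős and Sachs [1963] proved that there is a Δ-regular graph of girth at least γ with at most 4 Σ_{i=1}^{γ−2} (Δ − 1)^i vertices. Let U be a component of this graph. It has h ≤ 8Δ^{4α−1} vertices.

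Take the Cartesian product of U with itself, with unit weights. Each of its edges is a horizontal or a vertical copy of an edge of U. Each ordered pair (a, b) of edges of U gives a square, formed by two horizontal copies of a and two vertical copies of b.

Replace each vertex of the product by a path on 2Δ vertices, one for each incident edge, and give the path edges weight η. The resulting graph has maximum degree three and n = 2Δh² ≤ 128Δ^{8α−1} vertices. Each square becomes a circuit C_{ab} of weight at most t = 4 + 8Δη. Choose η > 0 so that αt < γ.

Let M consist of the words in which, for every edge a of U, the horizontal copies of a occur an even number of times in total, and so do the vertical copies. This is a normal subgroup of finite index. A circuit of weight at most αt projects in each factor to a closed walk shorter than the girth of U. Such a walk stays in a tree and uses every edge an even number of times. So the word of the circuit lies in M.

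Consider the dihedral group ⟨X, Y | X² = Y² = (XY)⁴ = 1⟩. For a pair (a, b), label the horizontal copies of a by X, the vertical copies of b by Y, and all other edges by 1. A word of M receives an even number of factors X and an even number of factors Y. Its label therefore lies in the center {1, (XY)²}, which we identify with F₂.

These labels, one for each pair (a, b), form a parity map on M. The circuit C_{ab} has label (XY)² for the pair (a, b) and label 1 for every other pair. So Lemma 4.4(a) applies with

ρ = (hΔ/2)² = nΔ/8 ≥ n^{1+1/(8α−1)}/16.

The subgroups M and M_χ have finite index, so all groups used in that lemma are finite. □

The term 1/(8α − 1) is optimal up to a constant factor. To see this, we extend the sampling argument of Kavitha et al. [2011] to the hierarchy of Thorup and Zwick [2005].

**Lemma 5.3.** *For every integer k ≥ 1, every weighted graph has a k-complete set of at most kmn^{1/k} circuits.*

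*Proof.* Let V₀ = V and V_k = ∅. For 0 < i < k, let V_i keep each vertex of V_{i−1} independently with probability n^{−1/k}. The *bunch* of u consists, for each i < k, of the vertices of V_i that are strictly closer to u than V_{i+1} is. Its expected size is at most kn^{1/k} [Thorup and Zwick 2005]. For each edge e, fix an endpoint u, and take C[r, e] for all r in the bunch of u with e ∉ T_r. For some outcome of the sampling this gives at most kmn^{1/k} circuits.

Let C be a non-zero circuit of weight t, and let δ_i be its distance from V_i. Since δ₀ = 0 and δ_k = ∞, there is a least i with δ_{i+1} > δ_i + t/2. For this i we have δ_i ≤ (k − 1)t/2.

A vertex r ∈ V_i nearest to C is within distance δ_i + t/2 of every vertex of C, so it lies in all their bunches. By Lemma 2.1, the set contains a non-zero circuit of weight at most t + 2δ_i ≤ kt. □

Taking k = ⌊α⌋, we conclude that the optimal worst-case size of α-complete sets in graphs with O(n) edges is n^{1+Θ(1/α)}. In particular, no constant factor α allows sets of size n^{1+o(1)}.

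## 6. CONCLUSIONS AND OPEN PROBLEMS

We have determined, up to logarithmic factors, the optimal size of tree-based candidate sets at every density m ≥ 2n, and of group-independent candidate sets in sparse graphs. A candidate set of size O(n^{2−ε}) for sparse graphs has to use more about the weights than the shortest path trees reveal. Its correctness must also rest on an argument that fails for general groups.

Several gaps remain. For tree-based sets in sparse graphs, the answer lies between n²/log² n and n²/log n. For 1-complete sets we have not optimized the exponent 15, and we do not know whether Theorem 4.7 holds when only finite groups are allowed.

For 2-complete sets in sparse graphs our bounds are Ω(n^{16/15}) and O(n^{3/2}). It would be interesting to know whether 3/2 is the right exponent and, more generally, whether it is 1 + 1/α for every α.
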